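# Identifying the network from a single gain of a scale-free adaptive protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free adaptive protocols achieve weak synchronization on every directed graph. However, an agent is not told whether it has synchronized with one group or has settled between several. We ask what the agent can learn from its own adaptive gain. We consider the unmodified protocols of Stoorvogel, Saberi, Liu and Wen, with single-input agents in the non-collaborative case and single-output agents in the collaborative case. We restrict attention to transients that end at stabilizing gains. For single integrators with positive initial gains, every transient does so.

For almost all initial states and gains, the exact trajectory of one gain determines whether its agent lies in a basic bicomponent. If every agent has an in-neighbor, it also determines the number of agents and of basic bicomponents upstream. If the agent lies in a basic bicomponent with at least three agents, it determines the entire weighted directed graph of that bicomponent. One transient suffices within any countable family of networks, such as all networks of all sizes with rational weights. For arbitrary real weights and at most $\bar N$ agents, $2\bar N^2$ transients suffice.

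## 1. Introduction

Adaptive protocols for multi-agent systems (MAS) remove the need for bounds on the Laplacian spectrum, see [3]. Stoorvogel, Saberi, Liu and Wen [1] observe that the remaining assumption, a directed spanning tree, is itself hard to verify. They remove it by proving weak synchronization [2]. Each basic bicomponent then synchronizes, and every other agent approaches a convex combination of the resulting trajectories.

All signals exchanged over the network converge to zero, so the steady state does not tell an agent which situation it is in. We show that the transient does. The adaptation mixes the modes of the network at every node, and the mixed terms reach every agent downstream.

Topology identification for linear networks needs enough measured or excited nodes, or prior structural information [4, 5]. See also [6] on detecting changes of topology. Laplacian eigenvalues can be estimated locally [7], and the size of a network can be estimated from the dimension of a set of transients [8]. Closest to this paper are two results in which nonlinearity helps identification. Fefferman [10] recovers a generic feedforward neural network from its input-output map. Vizuete and Hendrickx [9] recover nonlinear edge functions on a known acyclic graph by measuring its sinks and exciting all nodes. In our problem the graph is unknown, it may have cycles and symmetries, and no signal is injected.

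There are three contributions, under the assumptions of Section 2.

- One gain determines whether its agent lies in a basic bicomponent. In a network without leaders, it also determines whether the agents upstream have a directed spanning tree.
- In a strongly connected network of at least three agents, one gain determines every edge and every weight, up to relabeling. The weights need not be generic.
- We identify limits to what can be learned. The connectivity test is impossible without adaptation, and the agent's own convex coefficients cannot be identified even with it.

These are identifiability results for exact data. We do not address noise or efficient computation.

### Preliminaries on graphs and generic points

An edge from $j$ to $i$ has weight $a_{ij}>0$. The Laplacian $L=[\ell_{ij}]$ has $\ell_{ij}=-a_{ij}$ for $i\ne j$, zero row sums, and diagonal entries $d_i$. A bicomponent is a strongly connected component, and it is *basic* if no edge enters it. A *leader* is an agent without in-neighbors.

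The principal submatrix $L_U$ has positive determinant unless $U$ contains a basic bicomponent. Its Schur complement $L/U$ is the Kron reduction [13]. It is again a Laplacian, with the same corank and the same reachability among the remaining agents. The entrywise product is denoted by $\circ$. Gain vectors are identified with diagonal matrices, and we write $\theta=\rho^{-1}$.

Let $\mathbb F\subset\mathbb C$ be a countable algebraically closed field containing the entries of the agent and protocol matrices and the weights under discussion. Write $\operatorname{td}$ for transcendence degree over $\mathbb F$. A point $x$ of an irreducible $\mathbb F$-variety $V$ is *generic* if $\operatorname{td}x=\dim V$. We use the following standard facts.

- Generic points are dense in $V$. Almost every real vector is generic in $\mathbb C^N$.
- Any generic point is mapped to any other by an automorphism of $\mathbb C$ fixing $\mathbb F$. Hence an algebraic statement that holds at one generic point holds at all of them.
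- At a generic point, the transcendence degree of a list of algebraic functions equals the rank of their Jacobian.

## 2. Network identification from one gain

Consider $N$ identical agents $\dot x_i=Ax_i+Bu_i$, $y_i=Cx_i$.

**Assumption 1.** Either the agents have one input and use Protocol 1 of [1], or they have one output and use Protocol 2 of [1]. The hypotheses of [1] for that protocol hold.

In both cases the gains are generated by

$$
\dot\xi_i=A\xi_i-B_0\sum_j\ell_{ij}\rho_jw_j,\qquad w_i=C_0(\xi_i+\varepsilon_i),\qquad \dot\rho_i=w_i^2. \tag{1}
$$

For Protocol 1, in its design coordinates, $B_0=B$, $C_0=B^TP$ and $\xi_i=\sum_j\ell_{ij}x_j$. The observer error $\varepsilon_i$ obeys a Hurwitz linear equation that does not involve the graph. For Protocol 2, $B_0=QC^T$, $C_0=C$, $\xi_i=\sum_j\ell_{ij}(\hat x_j-x_j)$ and $\varepsilon_i=0$. Here $P,Q>0$ are the Riccati solutions of [1]. Thus $C_0B_0>0$, and

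$$g(s)=C_0(sI-A)^{-1}B_0$$

is a scalar transfer function of relative degree one. We put $\Lambda(s)=-1/g(s)$.

We observe agent 1 and assume that it is not a leader. Only agents with a path to agent 1 influence it. From now on, a *network* consists of these upstream agents, including agent 1.

Let $z=(\xi,\varepsilon)$, where $\xi\in\operatorname{Im}L\otimes\mathbb R^n$, and write its dynamics as $\dot z=K(\rho)z$.

**Definition 1.** An initial condition $(z(0),\rho(0))$ is *regular* if the solution converges to $(0,\rho^\infty)$ with $K(\rho^\infty)$ Hurwitz.

The regular set is open. It is nonempty because $A-\lambda B_0C_0$ is Hurwitz for $\operatorname{Re}\lambda\ge1/2$. The gains always converge by [1], so for single integrators every initial condition with positive gains is regular.

**Definition 2.** A quantity $q(L)$ is *identifiable from one gain* if both of the following hold.

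(a) For every countable family of networks there is a map $\Delta$ such that $\Delta(\rho_1(\cdot))=q(L)$ for every $L$ in the family and almost every regular initial condition.

(b) For every $\bar N$ there is a map that returns $q(L)$ from $2\bar N^2$ trajectories of $\rho_1$, for every network with at most $\bar N$ agents and almost every tuple of regular initial conditions.

Here "almost every" refers to states and gains jointly. Solutions are analytic, so it suffices to record $\rho_1$ on any interval of positive length.

**Problem 1.** Determine which properties of the network are identifiable from one gain.

## 3. Identification of connectivity

Let $N_0$ be the number of agents that are not leaders. Let $k$ be the number of basic bicomponents with at least two agents.

**Theorem 1.** *Under Assumption 1, the numbers $N_0$ and $k$, and whether agent 1 lies in a basic bicomponent, are identifiable from one gain. In particular, among networks without leaders, the existence of a directed spanning tree is identifiable from one gain.*

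The proof uses three lemmas. We call the eigenvalues $\lambda_1,\dots,\lambda_r$ of $L\rho$ on $\operatorname{Im}L$ the *modes*, where $r=\operatorname{rank}L=N_0-k$. The eigenvalues of $K(\rho)$ are of two kinds.

- The *moving exponents* are the solutions of $\Lambda(s)=\lambda_a$, for $a=1,\dots,r$.
- The *fixed exponents* come from the observer error and the hidden modes of $(C_0,A,B_0)$. They are stable and do not depend on the network.

Vectors in $\operatorname{Im}L$ vanish at the leaders. In Lemmas 1 and 2 we therefore delete the leaders' rows and columns. The basic bicomponents that remain are those with a singular diagonal block.

**Lemma 1.** *Let $\rho$ be generic.*

1. *The modes are algebraically independent, and their eigenvectors have nonzero first entry.*
2. *The number $\operatorname{td}(\rho_1,\lambda_1,\dots,\lambda_r)$ is $r+1$ if agent 1 lies in a basic bicomponent, and $r$ otherwise.*
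3. *No nontrivial integer combination of the moving exponents lies in $\mathbb F$.*

*Proof.* Call a basic bicomponent with two agents a *pair*. Call a network *reduced* if it is a single pair, or if it consists of a non-basic agent 1 and $k\ge0$ pairs. Any other network has an agent $j\ne1$ that is non-basic or lies in a basic bicomponent of size at least three. Passing to $L/j$ lowers $N_0$ and $r$ by one, and preserves $k$ and the status of agent 1. We use induction along these reductions.

In a reduced network, a pair $\{i,j\}$ has the mode $\lambda=d_i\rho_i+d_j\rho_j$. On the pair, its eigenvector is $\kappa(d_i,-d_j)$. If agent 1 is non-basic, the first entry of this eigenvector equals one for

$$
\kappa=\frac{d_1\rho_1-\lambda}{m},\qquad m=a_{1i}d_i\rho_i-a_{1j}d_j\rho_j. \tag{2}
$$

In that case there is also the mode $d_1\rho_1$, with eigenvector $e_1$. Parts 1 and 2 follow for reduced networks.

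For the induction step, fix positive generic values of $\theta_i$ for $i\neq j$, and apply Lemma 6 of the appendix near $\theta_j=0$. Adding $1/\lambda_f$ to the slow modes raises the Jacobian rank by one, whether or not $\rho_1$ is included. This proves independence, and part 2 in the basic case. In the non-basic case, the bicomponent of agent 1 has as many modes as gains. These modes are independent and depend only on those gains, so $\rho_1$ is algebraic over them.

The slow eigenvectors have nonzero first entry by continuity. For the fast mode, solve $Ly=\lambda_f\theta y$ with $y_j=1$. With $U$ the complement of $j$, we get

$$y_U=\sum_{p\ge0}\lambda_f^{-p-1}(\rho_UL_U)^p\rho_UL_{Uj}.$$

The leading term of $y_1$ is a sum over the shortest paths from $j$ to 1, and all summands have the same sign. Hence $y_1\neq0$ for small $\theta_j$.

For part 3, suppose such a combination lies in $\mathbb F$. By independence, so does the partial sum belonging to each mode $\lambda$. Write $g=g_1/g_0$ in lowest terms. The polynomial $g_0+\lambda g_1$ is irreducible over $\mathbb F(\lambda)$, so its Galois group is transitive on its roots. Exactly one root is unbounded as $\lambda\to\infty$, and its coefficient must vanish. By transitivity, all coefficients vanish. ∎

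Normalize the eigenvectors $v_a$ of $L\rho$ to have first entry one, and define

$$
T_{abc}(\mu)=e_1^T(\mu I-L\rho)^{-1}L(v_a\circ v_b\circ v_c). \tag{3}
$$

The *signature* of a generic $\rho$ consists of $\rho_1$, the moving exponents, and the numbers $T_{abc}(\Lambda(s+s'+s''))$. Here $s,s',s''$ range over the moving exponents, with repetitions allowed, and $\lambda_a,\lambda_b,\lambda_c$ are their modes. These numbers are well defined by Lemma 1.

**Lemma 2.** *The signature has transcendence degree $N_0$.*

*Proof.* The signature is algebraic over $N_0$ gains, which gives the upper bound. By Lemma 6 and the rank argument above, it suffices to prove the lower bound for reduced networks. A single pair is covered by part 2 of Lemma 1.

Otherwise, let $\lambda=\lambda_a$ be the mode of a pair $\{i,j\}$. Solving (3) first on the pair and then at agent 1 gives

$$
(\mu-d_1\rho_1)T_{aaa}(\mu)=d_1-\kappa^3\left[\frac{(d_i^3+d_j^3)\,m}{\mu-\lambda}+a_{1i}d_i^3-a_{1j}d_j^3\right].
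$$

By (2), the right side is a polynomial in $1/m$ whose quadratic coefficient is nonzero. Hence $m$ is algebraic over the signature. Since $a_{1i}+a_{1j}>0$, the numbers $\lambda$ and $m$ determine $\rho_i$ and $\rho_j$. ∎

**Lemma 3.** *For almost every regular initial condition, $\rho^\infty$ is generic and its signature is obtained from $\rho_1(\cdot)$ by a rule that does not depend on the network.*

*Consequently, $q$ is identifiable from one gain provided that $q(L)=q(L')$ whenever $L$ and $L'$ have generic gains with the same signature.*

*Proof.* Near a regular equilibrium, $\rho^\infty=\rho+O(|z|^2)$ is a smooth function of the state. It is constant along solutions, so it is a submersion on the regular set. Hence it is generic almost everywhere.

Fix a generic limit and call it $\rho$. The solutions converging to $(0,\rho)$ form an analytic stable manifold. We apply the Poincaré–Dulac theorem [14, Ch. 5] to it: an analytic vector field with Hurwitz linearization is locally analytically equivalent to a polynomial one containing only resonant monomials. It follows that $w$ has a unique asymptotic expansion $\sum_\sigma p_\sigma(t)e^{\sigma t}$, where the $p_\sigma$ are polynomials and each $\sigma$ is a sum of eigenvalues of $K(\rho)$.

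By part 3 of Lemma 1, the normal coordinate of a moving exponent $s$ satisfies $\dot y=sy$. Its zero set is a null subset of the stable manifold. Thus, for almost every initial condition, each moving exponent $s$ appears in $w$ with coefficient $\alpha_sv_a$, where $\lambda_a=\Lambda(s)$ and $\alpha_s\ne0$.

The function $\rho_1(\cdot)$ determines $\rho_1^\infty$, and it determines the analytic function $w_1$ up to one overall sign. Let $\Omega$ consist of the fixed exponents and the exponents appearing in $w_1$. The moving exponents are exactly those elements of $\Omega$ that are neither fixed exponents nor sums of two or more elements of $\Omega$. They and the amplitudes $\alpha_s$ are therefore known.

Put $\delta_i(t)=\rho_i(t)-\rho_i=-\int_t^\infty w_i^2$. At an exponent $\sigma=s+s'+s''$, equation (1) gives

$$\bigl(\Lambda(\sigma)I-L\rho\bigr)w_\sigma=L(\delta\circ w)_\sigma,$$

where the subscript denotes the coefficient of $e^{\sigma t}$. By Lemma 1, $\sigma$ has no other representation as a sum of eigenvalues. Its coefficient in $w_1$ is therefore

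$$
\alpha_s\alpha_{s'}\alpha_{s''}\Bigl(\sum\frac1{s_1+s_2}\Bigr)T_{abc}(\Lambda(\sigma)).
$$

The sum runs over the distinct orderings $(s_1,s_2,s_3)$ of $(s,s',s'')$. It has negative real part, so it is nonzero. This determines $T_{abc}(\Lambda(\sigma))$, and the overall sign cancels.

For Definition 2(a), let $\mathbb F$ contain all weights in the family. Outside the null sets above, equal trajectories give equal signatures and hence equal values of $q$.

For Definition 2(b) we use a counting argument in the spirit of [11]. For almost every tuple, the limit gains of all runs are jointly independent over the field of their own network. Suppose that two networks produce the same trajectories from such tuples. Adjoining the weights of the other network lowers the joint transcendence degree by at most $\bar N(\bar N-1)$. So at most that many runs cease to be generic, on each side. Among $2\bar N^2$ runs, at least one is generic for both networks over a common field. ∎

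*Proof of Theorem 1.* The signature determines the modes, and hence $r$. It determines the status of agent 1 by Lemma 1 and $N_0$ by Lemma 2. Finally, $k=N_0-r$. Lemma 3 completes the proof. Without leaders, a directed spanning tree exists exactly when $k=1$. ∎

## 4. Identification of a basic bicomponent

If agent 1 lies in a basic bicomponent, its upstream network is that bicomponent.

**Theorem 2.** *Let $q(L)$ be the weighted directed graph of $L$, up to relabeling agents $2,\dots,N$, if $L$ is strongly connected and $N\ge3$. Let $q(L)=\emptyset$ otherwise. Under Assumption 1, $q$ is identifiable from one gain.*

The proof uses two further lemmas. Throughout, $L$ and $L'$ are strongly connected and of the same size, and primes refer to $L'$. The elementary symmetric functions of the modes are

$$E_m(\rho)=\sum_{|U|=m}\det L_U\prod_{i\in U}\rho_i,\qquad m=1,\dots,N-1.$$

Put $\pi=(\rho_1,E_1,\dots,E_{N-1})$. By Lemma 7 of the appendix, $\pi$ is proper and $\operatorname{td}\pi(\rho)=\operatorname{td}\rho$ for every $\rho$.

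Let $h_j>0$ be the principal minor of $L$ that omits $j$. Then $h^TL=0$ and $E_{N-1}=(h^T\theta)\prod_i\rho_i$. We will work on the hyperplane

$$H=\{\theta\in\mathbb C^N:h^T\theta=0\}.$$

At a generic point of $H$, exactly one mode is zero, and the other modes together with $\theta_1$ are algebraically independent. Conversely,

$$
E_{N-1}(\rho)=0\ \text{ and }\ \operatorname{td}\pi(\rho)=N-1\quad\Longrightarrow\quad \theta\text{ is a generic point of }H. \tag{4}
$$

Indeed, one zero entry of $\rho$ would force a second one, and then $\operatorname{td}\rho\le N-2$.

Call generic points $\theta,\theta'\in\mathbb C^N$ *matched* if they have the same first entry, the same modes, and the same numbers $T_{abc}(\lambda_a+\lambda_b+\lambda_c)$.

**Lemma 4.** *Let matched pairs converge to $(\theta,\theta')$. Suppose that the limits have no zero entries and have simple modes, and that in each limit the entries $2,\dots,N$ are algebraically independent. If $\lambda_a+\lambda_b=0$ at the limit, then the derivative of each mode $\lambda_c$ in the direction $\delta\rho=v_a\circ v_b$ is the same for both networks.*

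*Proof.* We first check that the eigenvectors can still be normalized at the limit. A zero mode has eigenvector $\theta$. For $\lambda\neq0$, a solution of $Ly=\lambda\theta y$ with $y_1=0$ remains a solution when $\theta_1$ is changed to a generic value. Lemma 1 then gives $y=0$.

Expand $L(v_a\circ v_b\circ v_c)=\sum_e\gamma_ev_e$, so that $T_{abc}(\mu)=\sum_e\gamma_e/(\mu-\lambda_e)$. Then

$$(\lambda_a+\lambda_b)\,T_{abc}(\lambda_a+\lambda_b+\lambda_c)\longrightarrow\gamma_c .$$

By first-order perturbation of a simple eigenvalue, $\gamma_c$ is the stated derivative. ∎

On $H$ we take both $a$ and $b$ to be the zero mode. This leads to the derivation

$$D=\sum_j\theta_j^2\frac{\partial}{\partial\rho_j}=-\sum_j\theta_j^4\frac{\partial}{\partial\theta_j}.$$

Call generic points $\theta\in H$ and $\theta'\in H'$ *$H$-matched* if $\theta_1=\theta_1'$ and, for all $c$, $\lambda_c=\lambda_c'$ and $D\lambda_c=D'\lambda'_c$. The numbers $E_m$ and $DE_m$ then agree as well. In particular,

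$$
\sum_jd_j\theta_j^2=DE_1=\sum_jd_j'\theta_j'^2. \tag{5}
$$

**Lemma 5.** *If $N\ge3$ and $\theta,\theta'$ are $H$-matched, then $\theta'$ is obtained from $\theta$ by permuting the entries $2,\dots,N$.*

*Proof.* Let $\Sigma$ be the irreducible $\mathbb F$-variety with generic point $(\theta,\theta')$. All its generic points are $H$-matched. Since $\pi'$ has finite fibers, $\Sigma$ has dimension $N-1$ and is a component of the closure of $\{\pi=\pi'\}$ in $H\times H'$. That set is a cone, so $\Sigma$ is a cone.

In Steps 1 and 2 we take generic points of $\Sigma$ with $\theta\to\theta^0$, where $\theta^0$ is a generic point of an irreducible hypersurface of $H$. We pass to subsequences when needed.

*Step 1: $\theta'$ stays bounded.* Otherwise $|\theta'|\to\infty$ and $\theta'/|\theta'|\to\psi\in H'$. We claim that $\psi$ has at most two nonzero entries.

If $\theta^0$ has no zero entry, then $\rho'$ converges, by properness, to a point of transcendence degree $N-2$. Such a point has at most two zero entries, which proves the claim.

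If $\theta^0_j=0$, then $\theta^0$ is a generic point of the hyperplane of $L/j$. Hence $N-2$ modes stay bounded away from zero, and so $N-2$ modes of $\theta'/|\theta'|$ tend to infinity. On the other hand, $\det(\lambda\psi-L')/\lambda$ has degree exactly $|\operatorname{supp}\psi|-1$, so that many modes stay bounded. The claim follows again.

Since $h'^T\psi=0$, the vector $\psi$ has exactly two nonzero entries, and their ratio is real. Thus $\sum_j d_j'\psi_j^2\ne0$, which contradicts (5).

*Step 2: behavior near $\theta_j=0$, for $j\ne1$.* Exactly one mode $\lambda_f$ tends to infinity. By Lemma 7, exactly one gain $\rho'_{j'}$ does so, with $j'\neq 1$. By (4) and Lemma 6, the remaining entries converge to an $H$-matched pair for $L/j$ and $L'/j'$, and

$$\theta'_{j'}/\theta_j\to d'_{j'}/d_j. \tag{6}$$

The functions $\theta_1$ and $1/\lambda_f$, together with the $N-3$ nonzero slow modes, are local analytic coordinates on both $H$ and $H'$ at the limit points. Hence, along the sequence, $\theta'=\Phi(\theta)$ for a local biholomorphism $\Phi$.

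By Step 1, equation (6) and Lemma 8, there is a constant $c\neq0$ such that, on $\Sigma$,

$$\theta_2'\cdots\theta_N'=c\,\theta_2\cdots\theta_N. \tag{7}$$

*Step 3: the case $N=3$.* Put $\eta_j=h_j/h_1$ and $\varphi_j=-\eta_j\theta_j/\theta_1$ for $j=2,3$. Then $\varphi_2+\varphi_3=1$, and $p=\varphi_2\varphi_3$ is transcendental. By (7), $\varphi_2'\varphi_3'=c_0p$ for a constant $c_0\neq0$. The following quantities agree for the two networks:

$$
\theta_1E_1=d_1-\frac{d_2\eta_2}{\varphi_2}-\frac{d_3\eta_3}{\varphi_3},\qquad
\frac{DE_1}{\theta_1^2}=d_1+\frac{d_2\varphi_2^2}{\eta_2^2}+\frac{d_3\varphi_3^2}{\eta_3^2}, \tag{8}
$$

$$
-\frac{DE_2}{\theta_1}=\frac{h_1\eta_2\eta_3}{\varphi_2\varphi_3}\left(1+\frac{\varphi_2^4}{\eta_2^3}+\frac{\varphi_3^4}{\eta_3^3}\right). \tag{9}
$$

Suppose that $c_0\ne1$. Then $\mathbb F(\varphi_2)$ and $\mathbb F(\varphi_2')$ are different quadratic extensions of $\mathbb F(p)$, with discriminants $1-4p$ and $1-4c_0p$. The common value (9) therefore lies in $\mathbb F(p)$. It is thus symmetric in $\varphi_2,\varphi_3$, which gives $\eta_2=\eta_3=\eta$. Likewise $\eta_2'=\eta_3'=\eta'$.

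Now use $\varphi_2^4+\varphi_3^4=1-4p+2p^2$ and compare the coefficients of $p^0$ and $p^1$ in (9). We obtain both $h_1/\eta=h_1'/\eta'$ and $h_1/\eta=c_0h_1'/\eta'$, a contradiction.

So $c_0=1$, and after relabeling $\varphi_j'=\varphi_j$. By (8), the numbers $d_j\eta_j$ and $d_j/\eta_j^2$ agree for the two networks. Positivity gives $\eta_j'=\eta_j$, and hence $\theta'=\theta$.

*Step 4: induction for $N\ge4$.* The induction hypothesis applies to the limits in Step 2. They are related by a permutation $\sigma$ with $\sigma(1)=1$ and $\sigma(j)=j'$. Because $\theta^0$ is generic in $H\cap\{\theta_j=0\}$, this permutation preserves the slow modes on that entire subspace. So $\Phi=\sigma$ there, and

$$\theta'=\sigma\theta+O(\theta_j).$$

Let $S_m$ be the $m$-th elementary symmetric function of the entries $2,\dots,N$. By this estimate and Step 1, Lemma 8 applies to

$$\frac{S_m(\theta')-S_m(\theta)}{\theta_2\cdots\theta_N}.$$

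For $m<N-1$ this function has negative degree, so it is zero. In view of (7), it remains to show that $c=1$.

Equation (5), with $\theta'=\sigma\theta$, holds identically on $H\cap\{\theta_j=0\}$. The squares of the remaining coordinates are linearly independent there. Indeed, there are at least three of them, and they satisfy a single linear relation with nonzero coefficients. Hence $d'_{\sigma(i)}=d_i$ for $i\ne j$. Equations (6) and (7) give $d'_{j'}=cd_j$.

Summing yields $\sum_{i\ge2}d_i'=\sum_{i\ge2}d_i+(c-1)d_j$ for every $j\ge2$. If $c\ne1$, then $d_2=\dots=d_N$. Exchanging the networks gives $d_2'=\dots=d_N'$. But this last list contains both $d_2$ and $cd_2$, a contradiction. ∎

*Proof of Theorem 2.* By Lemma 3, it suffices to consider two networks that have generic gains with the same signature. Suppose one is strongly connected with $N\ge3$. By Lemmas 1 and 2, the other is strongly connected and of the same size. Applying automorphisms of $\mathbb C$, every generic $\rho$ has a generic partner with the same signature.

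*Step 1: removing the agent model.* Fix a generic $\rho$, and let $\rho'(t)$ be a partner of $t\rho$ for $t=1,2,\dots$. The points $\rho'(t)/t$ lie in one finite fiber of $\pi'$. Along a subsequence they equal a fixed generic $\rho'$.

For each mode $t\lambda_a$, choose its unbounded moving exponent $s_a\sim-C_0B_0\,t\lambda_a$. Then

$$\Lambda(s_a+s_b+s_c)/t\to\lambda_a+\lambda_b+\lambda_c.$$

Expression (3) is homogeneous of degree $-1$ in $(\rho,\mu)$, so $\theta$ and $\theta'$ are matched. Thus every generic $\theta$ has a matched partner.

*Step 2: recovering the gains.* Let generic points $\theta$ converge to a generic point $\theta^0$ of $H$. By properness and (4), a subsequence of their partners converges to a generic point of $H'$. The limits are $H$-matched by Lemma 4. By Lemma 5 we may relabel $L'$ so that both limits equal $\theta^0$.

It follows that $H=H'$, and that $E_m-E_m'$ and $D(E_m-E_m')$ vanish on $H$. Moreover, $D(h^T\theta)=-\sum_jh_j\theta_j^4$ does not vanish identically on $H$. Therefore $(h^T\theta)^2$ divides the polynomial $(E_m-E_m')\prod_i\theta_i$. This polynomial has degree at most one in each variable, so it is zero. Hence $\pi=\pi'$.

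At $\theta^0$, the restriction of $\pi$ to $H$ has rank $N-1$. Also $E_{N-1}$ vanishes on $H$, while $DE_{N-1}\ne0$. So $\pi$ is locally injective there, and the matched pairs in our sequence are eventually equal. Consequently every generic $\theta$ is matched with itself. By Lemma 6, the same holds for the Kron reductions of $L$ and $L'$ to any three agents $\{1,i,j\}$.

*Step 3: recovering the weights when $N=3$.* Since $\pi=\pi'$, the networks have the same $d_i$ and the same $h$. Take a generic point $\rho$ of the plane $E_1=0$. There $E_2\neq0$, and the modes are $\lambda_a=-\lambda_b\neq0$.

The Jacobian determinant of $\pi$ is

$$d_2(h_1\rho_2+h_2\rho_1)-d_3(h_1\rho_3+h_3\rho_1).$$

Its coefficients of $\rho_2$ and $\rho_3$ have opposite signs. So it is not a multiple of $E_1$, and it is nonzero at our point. By Lemma 4, $\pi$ has the same derivative along $v_a\circ v_b$ and along $v_a'\circ v_b'$. These two vectors are therefore equal.

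Let $X=v_av_b^T+v_bv_a^T$. A symmetric $3\times3$ matrix with $Xh=0$ is determined by its diagonal, so $X=X'$. Since $\lambda_a+\lambda_b=0$, we have

$$L\rho X+X\rho L^T=0,$$

and the same holds for $L'$. By the $(1,1)$ entry, the first rows of $L$ and $L'$ both annihilate $\rho Xe_1$. They also annihilate $\mathbf 1$.

These two vectors are independent. Otherwise $Xe_1$, whose first entry is 2, would be a nonzero multiple of $\theta$. That would give $h^T\theta=0$, contrary to $E_2\ne0$. The first rows are therefore proportional, and they are equal because $d_1=d_1'$. The relations $h^TL=0$ and $L\mathbf 1=0$ determine the remaining entries, so $L=L'$.

*Step 4: general $N$.* Let $U=\{2,\dots,N\}$. Reduce $L$ to $\{1,i,j\}$, delete agent 1 and invert. The result is the $\{i,j\}$ block of $L_U^{-1}$. Step 3 thus gives $L_U=L_U'$. The first column follows from $L\mathbf 1=0$ and the first row from $h^TL=0$. Hence $L=L'$. ∎

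## 5. Examples

The following examples show what cannot be identified.

### 5.1 Networks without adaptation

Consider single integrators with $u_i=-\rho_i\zeta_i$, where $\zeta=Lx$ and the positive gains are constant. In the first network, agent 1 listens with weight $1/2$ to one member of each of two pairs. In the second, it listens with weight 1 to agent 2, which listens to a member of one pair. Neither network has a leader, and only the second has a directed spanning tree.

In both networks,

$$\zeta_1(t)=\alpha_0e^{-\rho_1t}+\alpha_1e^{-\lambda_1t}+\alpha_2e^{-\lambda_2t}$$

for almost all gains. The map from initial states and gains to $(\rho_1,\lambda_1,\lambda_2,\alpha)$ is almost everywhere a submersion, and its image has full measure in $(0,\infty)^3\times\mathbb R^3$. A test based on $\rho_1$ and $\zeta_1(\cdot)$ that is almost always right for one network is therefore almost always wrong for the other.

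### 5.2 The convex coefficients

Suppose there are several basic bicomponents. By [1, 2], the output of agent 1 approaches $\sum_i\beta_{1,i}y_s^i$, where $y_s^i$ is the synchronized output of bicomponent $i$. Let $\nu>0$ satisfy $L\nu=0$ and $\nu_1=1$, and let $\nu^{(i)}$ be its value on bicomponent $i$. Put $V=\operatorname{diag}\nu$ and

$$L'=V^{-1/3}LV,\qquad z_j'=\nu_j^{-1/3}z_j,\qquad \rho_j'=\nu_j^{-2/3}\rho_j.$$

Then $L'$ is a Laplacian. The substitution maps solutions of (1) for $L$ to solutions for $L'$, and it leaves $\rho_1$ and $w_1$ unchanged. However, $\beta'_{1,i}=\beta_{1,i}\nu^{(i)}$, and these can be any positive numbers with sum one. Thus, in a network without leaders, agent 1 can count the groups that it follows, but it cannot identify their shares.

### 5.3 Leaders and pairs

For single integrators, a leader has $w_j=0$. Merging all leaders into one leaves (1) unchanged for the other agents, so leaders cannot be counted.

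For a single pair of integrators, $\lambda=d_1\rho_1+d_2\rho_2$ satisfies

$$\dot w_1=-\lambda w_1,\qquad \dot\lambda=\frac{d_1^3+d_2^3}{d_1^2}\,w_1^2.$$

Only one combination of the two weights appears. Theorem 2 therefore needs $N\ge3$.

## 6. Conclusion

The protocols of [1] are designed without knowledge of the network, yet each gain records much of it. For single-input or single-output agents, as in Assumption 1, and almost all regular transients, one gain decides whether an upstream network without leaders has a directed spanning tree. Inside a basic bicomponent of at least three agents, it determines the whole weighted graph.

Three questions remain open. We have not determined which weights a non-basic agent can identify, whether one transient suffices for arbitrary real weights, or what can be identified when all initial gains are equal.

## Appendix

In Lemma 6, $L$ may have had its leaders deleted, and $k$ is its corank.

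**Lemma 6.** *Let $d_j>0$. Suppose that $\theta^0_j$ is the only zero entry of $\theta^0$, and that the modes of $L/j$ at $\theta^0$ are simple. Near $\theta^0$ they extend analytically to modes of $L$, called slow. For the remaining mode $\lambda_f$, the function $1/\lambda_f$ is analytic and equals $\theta_j/d_j+O(\theta_j^2)$.*

*Let $j\neq1$, and suppose that $T_{abc}(\mu)$ is defined for three nonzero modes of $L/j$ at $\theta^0$. Then the corresponding function for $L$ extends analytically to $\theta_j=0$, where it equals that of $L/j$.*

*Proof.* The modes are the roots of $\det(\lambda\theta-L)/\lambda^k$. At $\theta_j=0$, this polynomial is $-d_j$ times the one for $L/j$. Also, $\omega=0$ is a simple root of $\det(\theta^0-\omega L)$. The implicit function theorem gives the first part.

The vector $y_a=\rho v_a/\rho_1$ solves $Ly_a=\lambda_a\theta y_a$ and has first entry one. In these variables, (3) reads

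$$T_{abc}(\mu)=\mu\theta_1^{-2}\,e_1^T(\mu\theta-L)^{-1}\theta^4(y_a\circ y_b\circ y_c)-\theta_1.$$

This expression is analytic at $\theta_j=0$. Eliminating row $j$ there gives the same expression for $L/j$. ∎

The next lemma is a variant of the finiteness property of the multiplicative inverse eigenvalue problem [12].

**Lemma 7.** *Let $L$ be strongly connected. Consider a sequence of complex gains in which those indexed by $U$, with $1\notin U$, tend to infinity and the others converge. Then exactly $|U|$ modes tend to infinity, and the others converge to the modes of $L/U$. In particular, $\pi$ is proper with finite fibers, and $\operatorname{td}\pi(\rho)=\operatorname{td}\rho$.*

*Proof.* The polynomial $\det(\lambda I-L\rho)/\prod_{i\in U}\rho_i$ converges to

$$\pm\det L_U\,\det\bigl(\lambda I-(L/U)\rho_{U^c}\bigr),$$

which has degree $N-|U|$. This proves the first statement and properness. A compact affine variety is finite, so $\rho$ is algebraic over $\mathbb F(\pi(\rho))$. ∎

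**Lemma 8.** *Let $\Sigma$ be as in the proof of Lemma 5. Let $f$ be a rational function on $\Sigma$, defined over $\mathbb F$ and homogeneous of degree at most zero. Suppose that $f$ is bounded along every sequence of generic points of $\Sigma$ for which $\theta$ converges to a generic point of a hypersurface of $H$. Then $f$ is constant, and it is zero if its degree is negative.*

*Proof.* The coefficients of the monic minimal polynomial of $f$ over $\mathbb F(\theta)$ are homogeneous rational functions on $H$. They are symmetric functions of the values of $f$ above $\theta$, so they have no pole along any hypersurface. Hence they are polynomials. Their degrees are positive multiples of the degree of $f$, which gives the result. ∎
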